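# Efficient Deconfounding Flows with Optimal-Transport Couplings: Double Robustness and an Exact Tail Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A deconfounding flow transports observed outcomes to their counterfactual distribution. Dance et al. (2026) showed that its flow-matching gradient can be estimated efficiently when source and target are paired independently. Their guarantee does not cover the entropic optimal-transport pairing that they recommend in higher dimensions. We establish efficiency and double robustness for this coupling, including the error from estimating it. We also determine exactly which tail conditions permit such a result. In dimension at least two, a moment condition $\mathbb E\Psi(|Y|)<\infty$ guarantees an efficient influence function for all smooth, polynomially growing velocity models if and only if, for every $\eta>0$, $\Psi(\Psi(R)^\eta)\ge e^{R^2}$ for all large $R$. Tails heavier than every Weibull law qualify. Under log-normal tails, locally uniform root-$n$ estimation can be impossible even with known nuisances. Finally, computing the cost from bounded features restores efficiency for arbitrary tails and square-integrable scores, with the independent coupling as a special case.

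## 1 Introduction

Many causal questions concern the whole distribution $\mathbb P_{Y(a)}$ of an outcome under a treatment $a$. Because that distribution is not sampled directly, generative models for it must be trained with a correction for confounding. Dance et al. (2026) learn it by flow matching from the observed law $\mathbb P_{Y\mid a}$. Their main result gives the efficient influence function (EIF) of the training gradient, together with a doubly robust estimator that attains the efficiency bound.

That result concerns the independent coupling. Their most accurate image models use an entropic optimal-transport (EOT) coupling, and they list the missing guarantee for it as a limitation. There are two obstacles. First, the coupling depends nonlinearly on the unobserved target, so building it from an outcome model reintroduces first-order bias. Second, with unbounded outcomes, a small change in the marginals can reroute mass through distant regions, and an influence function need not exist.

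We resolve both obstacles, with the following contributions.

1. We derive the EIF of the EOT-coupled gradient, and give a necessary and sufficient tail condition for its guaranteed existence (Theorem 3.2). No density, connected support or spectral gap is assumed.
2. Under that condition, we construct a doubly robust coupling whose gradients are efficient simultaneously over all smooth scores of a given growth order (Theorem 4.1). The trained parameter is then efficient too.
3. For costs computed from bounded features, we prove efficiency without tail or smoothness conditions (Theorem 4.3). Constant features recover the efficiency and double robustness results of Dance et al.

All proofs are in Appendix A.

## 2 Background and Related Work

We write $\mu u=\int u\,d\mu$ and $(\chi\oplus g)(z,y)=\chi(z)+g(y)$. The empirical measure is $\mathbb P_n$. Constants $C,c>0$ may change from line to line. Bounds on suprema are in outer probability.

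### 2.1 Deconfounding Flows and Entropic Couplings

We observe i.i.d. $(X_i,A_i,Y_i)_{i=1}^n\sim\mathbb P$ with $Y\in\mathbb R^p$. Fix a treatment $a$, and put $p_a=\mathbb P(A=a)$, $\pi(x)=\mathbb P(A=a\mid X=x)$ and $Q_x=\mathbb P_{Y\mid x,a}$. We assume throughout that $\pi\ge\pi_0$ for a known $\pi_0>0$. The source and target are
$$\mu=\mathbb P_{Y\mid a},\qquad \nu=\int Q_x\,d\mathbb P_X(x),$$
and they satisfy $\pi_0\mu\le\nu\le\mu/\pi_0$. Under consistency and no unmeasured confounding, $\nu=\mathbb P_{Y(a)}$.

Fix $\varepsilon\in(0,\infty]$ and set $\lambda=2/\varepsilon$. The entropic coupling $\Gamma(\mu,\nu)$ minimizes
$$\int|z-y|^2d\gamma+\varepsilon\,\mathrm{KL}(\gamma\,\|\,\mu\otimes\nu)$$
over couplings $\gamma$ of $\mu$ and $\nu$. For $\varepsilon=\infty$ it is $\mu\otimes\nu$. We use two known facts about marginals with finite second moments.

* **(F1)** $\Gamma(\mu,\nu)$ is the unique coupling whose density with respect to $\mu\otimes\nu$ has the form $\exp\{\alpha(z)+\beta(y)+\lambda z\cdot y\}$ (see Nutz, 2021).
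* **(F2)** $\Gamma$ is continuous under weak convergence (Ghosal et al., 2022).

For a velocity model $v_\theta$, flow matching integrates the loss
$$\ell_\theta(z,y)=\int_0^1|v_\theta((1-t)z+ty,t)-(y-z)|^2dt$$
against the coupling. Each coordinate of its gradient therefore has the form
$$m(r)=m(r,\mathbb P)=\int r\,d\Gamma(\mu,\nu).$$
For an integer $b\ge1$, let $\mathcal R_b$ contain the $C^{p+1}$ functions whose derivatives of orders $0,\dots,p+1$ are bounded by $U(z,y)=(1+|z|+|y|)^b$. A *smooth score* is a multiple of a member of some $\mathcal R_b$. Multilayer perceptrons with SiLU activations have smooth scores.

### 2.2 Existing Guarantees for Estimated Couplings

Dance et al. compute a conditional coupling from a plug-in target and hold it fixed while debiasing. Without their optional moment tilting, this leaves first-order bias. For example, let $Y\sim\mathcal N(0,1)$ be independent of $(X,A)$, let $\pi$ be known, and let the outcome model be $\mathcal N(\delta,1)$. The fitted conditional coupling has mean $\varrho(y-\delta)$, where $\varrho/(1-\varrho^2)=\lambda$. The population estimating equation then selects the constant velocity $\varrho\delta$ instead of $0$. As $\varepsilon\to0$, all of the plug-in bias survives.

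Guan et al. (2026) give end-to-end bounds for a plug-in coupling with bounded outcomes. Their bounds also contain a term of first order in the outcome-model error. Agarwal and Luedtke (2026) efficiently estimate the Sinkhorn *divergence* between counterfactual laws on a ball. We borrow their use of Sobolev kernel embeddings, which builds on Luedtke and Chung (2024).

For directly sampled marginals, limit theorems for entropic couplings are known on compact sets (González-Sanz et al., 2022) and for bounded costs (González-Sanz and Hundrieser, 2023). Remark 2.4 of the latter paper leaves unbounded costs open and identifies the spectral gap as the main obstacle. Gonzalez and Mena (2026) obtain parametric rates between a discrete and a sub-Gaussian marginal. The additive projection used below is familiar from this literature, from Harchaoui et al. (2024), and from Bickel et al. (1991).

## 3 Influence Functions for Entropic Couplings

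### 3.1 The Additive Part of a Score

Let $\gamma=\Gamma(\mu,\nu)$. We call $(\chi,g)\in L_2(\mu)\times L_2(\nu)$ an *additive part* of $r$ if
$$\int(r-\chi\oplus g)(u\oplus v)\,d\gamma=0\qquad\text{for all }u\in L_2(\mu),\ v\in L_2(\nu).\tag{1}$$
Since $\gamma$ and $\mu\otimes\nu$ are equivalent, an additive part is unique up to replacing it by $(\chi+c,g-c)$. Under the independent coupling, it is obtained by integrating out one argument of $r$. In general it need not exist, because additive functions need not form a closed subspace of $L_2(\gamma)$.

### 3.2 An Exact Tail Threshold

**Definition 3.1.** A *tail function* is $\Psi=e^h$, where $h$ is continuous, increasing and concave on $[0,\infty)$, $h(0)=0$, and $h(R)/\log R\to\infty$. It is *half-exponential* if, for every $\eta>0$,
$$\Psi\big(\Psi(R)^\eta\big)\ge e^{R^2}\quad\text{for all sufficiently large }R.\tag{2}$$

The name reflects that two applications of $\Psi$ must produce exponential growth. Condition (2) holds for $h(R)=R^c$ with any $c\in(0,1]$, and even when $h(R)=\exp\sqrt{\log R}$ for large $R$. It fails when $h(R)=(\log R)^c$ for large $R$, whatever $c>1$. We abbreviate $\int\Psi(|y|)\,d\mu$ to $\mu\Psi$.

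A mean-zero $\varphi\in L_2(\mathbb P)$ is the EIF of $m(r,\cdot)$ if $\frac{d}{dt}m(r,\mathbb P_t)|_{t=0}=\mathbb P[\varphi\kappa]$ along every submodel $d\mathbb P_t=(1+t\kappa)d\mathbb P$ with bounded, mean-zero $\kappa$.

**Theorem 3.2 (EIF and Tail Threshold).** Let $\Psi$ be a tail function.

**(a)** Suppose $\Psi$ is half-exponential and $\mu\Psi<\infty$. For every $p\ge1$ and $\varepsilon\in(0,\infty]$, each smooth score $r$ has an additive part $(\chi,g)$, and $m(r,\cdot)$ has EIF
$$\varphi_r=\frac{\mathbf 1\{A=a\}}{\pi(X)}\big(g(Y)-Q_Xg\big)+Q_Xg-\nu g+\frac{\mathbf 1\{A=a\}}{p_a}\big(\chi(Y)-\mu\chi\big).\tag{3}$$

**(b)** Suppose $\Psi$ is not half-exponential, $p\ge2$ and $\varepsilon<\infty$. There are a law $\mathbb P$ with $\mu\Psi<\infty$ and $\pi\in\{1/4,3/4\}$, a one-parameter velocity model with smooth score $r$, and a submodel as above along which $\pi$ and $Q$ are constant, such that
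$$\limsup_{t\downarrow0}\frac{|m(r,\mathbb P_t)-m(r,\mathbb P)|}{t}=\infty.$$
Hence no EIF exists. Moreover, no estimator is root-$n$ consistent uniformly over $|t|\le n^{-1/2}$, even if $\pi$ and $Q$ are known.

At $\varepsilon=\infty$, formula (3) is the EIF of Dance et al. The law in (b) has all polynomial moments, so the failure is caused by the coupling. When $h(R)=(\log R)^c$, the velocity in (b) can be taken bounded.

The threshold has a geometric explanation. Direct transport between two clusters at distance $R$ is suppressed by a factor $e^{-R^2/\varepsilon}$. A small imbalance between them can instead travel along a thin chain of outcomes, which the moment condition allows to reach a radius $L$ with $\log\Psi(L)$ of order $R^2$. The detour amplifies the imbalance by a power of $L$, while the clusters have mass about $1/\Psi(R)$. Condition (2) says that this mass outweighs every such power.

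## 4 Debiased Flow Matching with an Estimated Coupling

### 4.1 Debiasing Before Coupling

Let $\hat\pi\in[\pi_0/2,1]$ and a probability kernel $\hat Q$ be fitted on an independent sample. Swapping two folds and averaging the resulting estimators uses all the data.

Let $\mathcal H=\mathbb R\oplus H^{p+1}(\mathbb R^p)$ be the Sobolev space with constants adjoined. Its reproducing kernel is one plus a Matérn kernel, and its unit ball is uniformly bounded and uniformly Lipschitz. Write $\|\cdot\|_*$ for the dual norm, and define
$$\Delta_\pi=\|\hat\pi-\pi\|_{L_2(\mathbb P_X)},\qquad \Delta_Q^2=\int\|\hat Q_x-Q_x\|_*^2\,d\mathbb P_X(x).$$
The error $\Delta_Q$ is always bounded. It is also at most a constant times the $W_1$ error used by Dance et al.

**The Estimator.** Let $\hat\mu$ be the empirical law of the $n_a$ outcomes with $A_i=a$.

1. Form the augmented inverse-propensity signed measure
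$$\hat\nu=\frac1n\sum_i\hat S_i,\qquad \hat S_i=\hat Q_{X_i}+\frac{\mathbf 1\{A_i=a\}}{\hat\pi(X_i)}\big(\delta_{Y_i}-\hat Q_{X_i}\big).$$
2. Choose $\tilde\nu$ to minimize $\|\tilde\nu-\hat\nu\|_*$ among probability measures $n_a^{-1}\sum_{A_i=a}w_i\delta_{Y_i}$ with $0\le w_i\le2/\pi_0$.
3. Set $\hat\gamma=\Gamma(\hat\mu,\tilde\nu)$ and $\hat m(r)=\hat\gamma r$.

Step 2 is the quadratic program of kernel mean matching (Huang et al., 2007), applied to a debiased target. None of the steps depends on $\theta$ or $\Psi$. Training is then ordinary flow matching on pairs drawn from $\hat\gamma$.

**Theorem 4.1 (Efficiency and Double Robustness).** Suppose $\mu\Psi<\infty$ for a half-exponential $\Psi$, and put
$$e_n=n^{-1/2}(\Delta_\pi+\Delta_Q)+\Delta_\pi\Delta_Q.$$
For every $\varepsilon\in(0,\infty]$, $b\ge1$ and $\eta\in(0,1/5)$,
$$\sup_{r\in\mathcal R_b}\big|\hat m(r)-m(r)-\mathbb P_n\varphi_r\big|=o_{\mathbb P}(n^{-1/2})+O_{\mathbb P}(e_n^{1-\eta}),$$
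and $\sup_{r\in\mathcal R_b}|\mathbb P_n\varphi_r|=O_{\mathbb P}(n^{-1/2})$.

Thus $\hat m$ is uniformly consistent if either nuisance is consistent, with no condition on the other. It is efficient if $e_n=O_{\mathbb P}(n^{-1/2-c})$ for some $c>0$.

**Corollary 4.2 (Efficiency of the Trained Flow).** Suppose in addition that $e_n=O_{\mathbb P}(n^{-1/2-c})$. Let $\Theta$ be compact, and let $\ell_\theta$ and its first three $\theta$-derivatives lie in a fixed multiple of $\mathcal R_b$ on a neighborhood of $\Theta$. Assume $m(\ell_\theta)$ has a unique minimizer $\theta_0$ on $\Theta$, which is interior and has invertible Hessian $V$. Then any minimizer $\hat\theta$ of $\hat m(\ell_\theta)$ on $\Theta$ satisfies
$$\hat\theta-\theta_0=-V^{-1}\mathbb P_n\varphi_{\nabla\ell_{\theta_0}}+o_{\mathbb P}(n^{-1/2}).$$

### 4.2 Extension to Arbitrary Tails and Nonsmooth Scores

Below the threshold, Theorem 3.2(b) shows that the coupling itself must change. This is permissible, since flow matching can use any coupling of $\mu$ and $\nu$.

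Let $\psi$ be a bounded measurable map into a Euclidean space, and use the cost $|\psi(z)-\psi(y)|^2$. For heavy tails, $\psi$ can clip the outcome. For bounded outcomes such as images, it can be the identity. In this subsection, $\gamma=\xi\cdot(\mu\otimes\nu)$ denotes the resulting coupling and $m(r)=\gamma r$. The density $\xi$ depends only on the features. In feature coordinates it has the form in (F1), with potentials defined everywhere by
$$\alpha(z)=-\log\int e^{\beta(y)+\lambda z\cdot y}d\nu(y),\qquad \beta(y)=-\log\int e^{\alpha(z)+\lambda z\cdot y}d\mu(z).\tag{4}$$

Run Steps 1–3, and measure $\Delta_Q$, with $\psi(Y)$ as the outcome. Let $\hat\xi$ be the fitted density, extended by (4). With $\hat S_j$ on the original outcome space, define
$$\hat m_\psi(r)=\hat\Pi[r\hat\xi],\qquad \hat\Pi=\frac1{n_a(n-1)}\sum_{i\ne j}\mathbf 1\{A_i=a\}\,\delta_{Y_i}\otimes\hat S_j.$$
For a function $k(z,y)$, let $\Delta[k]$ be the $L_2(\mathbb P_X\otimes\mu)$ norm of $(x,z)\mapsto(\hat Q_x-Q_x)k(z,\cdot)$.

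**Theorem 4.3 (Bounded Features).** Let $r\in L_2(\mu\otimes\nu)$. Then $r$ has an additive part, and $m(r,\cdot)$ has EIF (3). Suppose also that $\iiint r^2\,d\mu\,d\hat Q_x\,d\mathbb P_X=O_{\mathbb P}(1)$, and set $\Delta=\Delta_Q+\Delta[r\xi]$. Then
$$\hat m_\psi(r)-m(r)=O_{\mathbb P}(n^{-1/2}+\Delta_\pi\Delta).$$
If $\Delta_\pi+\Delta=o_{\mathbb P}(1)$, then
$$\hat m_\psi(r)-m(r)=\mathbb P_n\varphi_r+O_{\mathbb P}(\Delta_\pi\Delta)+o_{\mathbb P}(n^{-1/2}).$$

For constant $\psi$, we have $\hat\xi=\xi=1$ and $\Delta_Q=0$. The estimator is then that of Dance et al. with diagonal terms removed, and $\Delta$ is their regression error. In that case the moment condition on $\hat Q$ is used only through $\Delta=O_{\mathbb P}(1)$.

## 5 Conclusion

Debiasing the target before computing the coupling gives entropic deconfounding flows both efficiency and double robustness. For the quadratic cost, half-exponential moments are the exact requirement in dimension at least two. Bounded features remove that requirement.

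Our results concern fixed dimension, fixed $\varepsilon>0$ and the full-sample coupling. They do not cover minibatch or unregularized couplings, and we do not claim that (2) is necessary when $p=1$. Theorem 4.1 also loses an arbitrarily small power in the nuisance error, whereas Theorem 4.3 does not.

## A Mathematical Appendix

### A.1 Technical Lemmas

#### A.1.1 Lemmas for Section 3

Fix a half-exponential $\Psi$ and $K\ge1$. Let $\mathcal P_K$ be the set of probability measures with $\mu\Psi\le K$. Their polynomial moments are uniformly bounded. In this subsection, $\mu,\nu$ are arbitrary members of $\mathcal P_K$, $r\in\mathcal R_b$, and constants may depend on $(\Psi,K,p,b,\varepsilon)$.

For every tail function, concavity gives
$$\Psi(sR)\le\Psi(R)^s\quad(s\ge1),\qquad \Psi(R)\le e^{h(1)R}\quad(R\ge1).\tag{5}$$

The first lemma takes the place of a spectral gap. Testing an equation against level sets of its solution is a standard device for elliptic equations and electrical networks.

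**Lemma A.1 (Moments of the Additive Part).** If $\mu,\nu\in\mathcal P_K$ have finite support, the additive part of $r$ can be normalized so that $\mu|\chi|^q+\nu|g|^q\le C_q$ for every $q\ge1$.

*Proof.* Let $\varsigma$ be the average of the law of $\chi$ under $\mu$ and the law of $-g$ under $\nu$. Normalize so that $0$ is a median of $\varsigma$. For small $\delta>0$, let $t_-$ be the smallest $t$ with $\varsigma(-\infty,t]\ge\delta$, and let $t_+$ be the largest $t$ with $\varsigma[t,\infty)\ge\delta$. Then $[t_-,t_+]$ contains $0$ and has mass at least $1-2\delta$. It suffices to prove, for each $\eta>0$ and all $\delta\le\delta_0(\eta)$, that
$$t_+-t_-\le C_\eta\,\delta^{-\eta(2p+b)}.\tag{6}$$

Fix $t\in(t_-,t_+)$. Put $I=\{\chi>t\}$, $J=\{-g>t\}$ and $E=(I\times J^c)\cup(I^c\times J)$. The function $\mathbf 1_I(z)-\mathbf 1_J(y)$ equals the sign of $\chi\oplus g$ on $E$ and vanishes elsewhere. Using it in (1) gives
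$$\int_E|\chi\oplus g|\,d\gamma\le\int_EU\,d\gamma.\tag{7}$$

**Step 1: a lower bound on $\gamma(E)$.** Define $R$ by $\Psi(R)=8K/\delta$. The set $\{|z|,|y|\le R\}$ has mass at least $1-\delta/4$. Also
$$\gamma(I\times J)+\gamma(E)/2=\varsigma(t,\infty)\ge\delta,$$
and the same lower bound holds with $I^c\times J^c$ in place of $I\times J$. If $\gamma(E)\le\delta/2$, both rectangles therefore have mass at least $\delta/2$ within radius $R$. For points within that radius, (F1) gives
$$\gamma(z,y')\gamma(z',y)\ge e^{-4\lambda R^2}\gamma(z,y)\gamma(z',y').$$
Summing yields $\gamma(I\times J^c)\gamma(I^c\times J)\ge e^{-4\lambda R^2}\delta^2/4$. In either case, by (5),
$$\gamma(E)\ge c_\delta:=\tfrac12\delta e^{-2\lambda R^2}\ge e^{-CR^2}.$$

**Step 2: localization.** Put $L=\Psi(R)^\eta$ and $\mathcal B=[-L,L]^{2p}$. For any fixed $s\ge1$ and all large $R$, (2) and (5) give
$$\Psi(L)\ge\Psi\big(\Psi(sR)^{\eta/s}\big)\ge e^{s^2R^2}.$$
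Choose $s$ large. By the Cauchy–Schwarz and Markov inequalities,
$$\int_{\mathcal B^c}U\,d\gamma\le C\Psi(L)^{-1/2}\le c_\delta/2.$$
Since $U\ge1$, it follows that $\gamma(E\cap\mathcal B)\ge c_\delta/2$. The right side of (7) is therefore at most $CL^b\gamma(E\cap\mathcal B)$.

**Step 3: comparison with medians.** Partition $\mathcal B$ into $N\le CL^{2p}$ products of two cubes, each cube having diameter at most $(1+\lambda)^{-1/2}$. On a cell with corner $(z_0,y_0)$, the measure $\gamma$ equals $e^{\lambda(z-z_0)\cdot(y-y_0)}$ times a product measure. The first factor lies in $[e^{-1},e]$. For each cell of positive mass, choose medians of $\chi$ and $-g$ under the normalized product measure. These at most $2N$ numbers do not depend on $t$. Let $\ell$ be the distance from $t$ to the nearest one, and suppose $\ell>0$.

Under each normalized product measure, $V=\chi(z)$ and $V'=-g(y)$ are independent. We claim that
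$$\mathbb E\big[|V-V'|\mathbf 1_E\big]\ge\tfrac\ell4\Pr(E).$$
If the medians lie on opposite sides of $t$, then with probability at least $1/4$ the event $E$ holds and $|V-V'|\ge\ell$. If both are below $t$, the disjoint events $\{V>t,V'\le t-\ell\}$ and $\{V'>t,V\le t-\ell\}$ have total probability at least
$$\tfrac12\big(\Pr(V>t)+\Pr(V'>t)\big)\ge\tfrac12\Pr(E).$$
The remaining case is symmetric, and the claim follows.

Summing over cells shows that the left side of (7) is at least $\ell\,\gamma(E\cap\mathcal B)/(4e^2)$. Thus $\ell\le CL^b$. The interval $(t_-,t_+)$ is covered by $2N$ intervals of length $CL^b$, which proves (6). ∎

**Lemma A.2 (Smooth Approximation).** There is a nondecreasing sequence $M_j\ge1$ with $\log M_j=o(j)$ such that every $\chi$ in Lemma A.1 has approximants $\chi^j\in\mathcal H$ with
$$\|\chi^j\|_{\mathcal H}\le M_j,\qquad\|\chi-\chi^j\|_{L_2(\mu)}\le2^{-j}\qquad(j\ge1).\tag{8}$$
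The same holds for $g$ and $\nu$.

*Proof.* Put $F(z,y)=r(z,y)-g(y)$, so that $\chi(z)=\mathbb E_\gamma[F\mid Z=z]$ by (1). For large $M$, let $G=\{y:|y|\le M,\ |g(y)|\le M\}$. For all $z\in\mathbb R^p$, define
$$\chi_M(z)=\sum_{y\in G}\omega_y(z)F(z,y),\qquad \omega_y(z)\propto\nu(y)e^{\beta(y)+\lambda z\cdot y},$$
with the weights summing to one over $G$. Since $\nabla\omega_y=\lambda(y-\sum_{y'}\omega_{y'}y')\omega_y$, induction bounds derivatives of order $k$ by $C_kM^k\omega_y$.

Let $\zeta$ be a smooth $[0,1]$-valued cutoff that equals one on the unit ball and vanishes outside radius two. Then $u_M=\zeta(\cdot/M)\chi_M$ satisfies $\|u_M\|_{\mathcal H}\le CM^C$ and $|u_M|\le CM^b$. On the support of $\mu$, we have $\chi_M(z)=\mathbb E_\gamma[F\mid Z=z,Y\in G]$. Hence
$$|\chi(z)-u_M(z)|\le\mathbb E_\gamma\big[(|F|+CM^b)\mathbf 1\{Y\notin G\text{ or }|Z|>M\}\,\big|\,Z=z\big].$$
Lemma A.1 and Hölder's inequality give $\|\chi-u_M\|_{L_2(\mu)}\le C_qM^{-q}$ for every $q$. The least admissible integer $M$ with $\inf_qC_qM^{-q}\le2^{-j}$ satisfies $\log M=o(j)$. Take $\chi^j=u_M$ for this $M$. ∎

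We call an additive part *regular* if both components have approximants satisfying (8).

**Lemma A.3 (Passage to Limits).** Let $(\mu_l,\nu_l)\to(\mu,\nu)$ weakly in $\mathcal P_K^2$, and let $r_l\in\mathcal R_b$ converge locally uniformly to $r$. Suppose $(\chi_l,g_l)$ is a regular additive part of $r_l$ for $(\mu_l,\nu_l)$. Along a subsequence, for every $j$, the functions $\chi_l^j,g_l^j$ converge boundedly and locally uniformly to approximants of a regular additive part of $r$ for $(\mu,\nu)$.

In particular, regular additive parts exist for all $\mu,\nu\in\mathcal P_K$ and $r\in\mathcal R_b$.

*Proof.* Balls of $\mathcal H$ are weakly compact and uniformly Lipschitz. A diagonal argument gives locally uniform limits $\chi^j,g^j$ of norm at most $M_j$. Weak convergence gives $\|\chi^i-\chi^j\|_{L_2(\mu)}\le2^{-i}+2^{-j}$. Thus $\chi^j$ converges to some $\chi$ satisfying (8), and likewise $g^j\to g$.

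For bounded continuous $u,v$, equation (1) gives
$$\Big|\int(r_l-\chi_l^j\oplus g_l^j)(u\oplus v)\,d\Gamma(\mu_l,\nu_l)\Big|\le2^{1-j}\|u\oplus v\|_\infty.$$
Let $l\to\infty$, using (F2) and uniform integrability of $U$, and then let $j\to\infty$. Density of bounded continuous functions proves (1) in the limit.

For the last assertion, push $\mu,\nu$ forward by finite-valued rounding maps that do not increase norms and that converge to the identity. Lemma A.2 applies to the rounded measures. ∎

**Lemma A.4 (Path Formula).** For $\mu,\nu,\mu',\nu'\in\mathcal P_K$, put $\mu_s=(1-s)\mu+s\mu'$ and $\nu_s=(1-s)\nu+s\nu'$. Let $(\chi_s,g_s)$ be a regular additive part of $r$ for $(\mu_s,\nu_s)$. Then
$$\Gamma(\mu',\nu')r-\Gamma(\mu,\nu)r=\int_0^1\big[(\mu'-\mu)\chi_s+(\nu'-\nu)g_s\big]ds.$$

*Proof.* First assume finite supports, and write $\gamma_s=\Gamma(\mu_s,\nu_s)$. Consider the map from $(\alpha,\beta)$ to the marginals of the matrix $e^{\alpha(z)+\beta(y)+\lambda z\cdot y}$. At $\gamma_s$, its Jacobian has quadratic form $\gamma_s[(\dot\alpha\oplus\dot\beta)^2]$, which is positive definite modulo $(1,-1)$. By the inverse function theorem, $\gamma_s$ is smooth on $(0,1)$, and $\dot\gamma_s/\gamma_s$ is additive. Equation (1) gives
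$$\dot\gamma_sr=\dot\gamma_s(\chi_s\oplus g_s)=(\mu'-\mu)\chi_s+(\nu'-\nu)g_s.$$
Integrate, using (F2) at the endpoints.

In general, round all four measures as above. Since $\mu_s\ge s\mu'$ and $\mu_s\ge(1-s)\mu$,
$$|(\mu'-\mu)(\chi_s-\chi_s^j)|\le2^{-j}\varpi(s),\qquad\varpi(s)=s^{-1/2}+(1-s)^{-1/2}.\tag{9}$$
The same bound holds for the rounded measures and for $g_s$. By (9), Lemma A.3 and uniqueness up to constants, both terms of the rounded integrand converge for each $s\in(0,1)$. Taking $j=1$ bounds them by $C\varpi(s)$, so dominated convergence applies. The left side converges by (F2). ∎

For a linear functional $D$ on $\mathcal H$, let $\|D\|_\mu$ be the least constant such that
$$|Du|\le\|D\|_\mu\big(\|u\|_{L_2(\mu)}\|u\|_{\mathcal H}\big)^{1/2}\qquad(u\in\mathcal H).$$
Note that $\|D\|_*\le C\|D\|_\mu$. Put $T_I=\sum_{j\ge I}(2^{-j}M_{j+1})^{1/2}$, which is finite and tends to zero. For $\chi$ satisfying (8), telescoping shows that $D\chi:=\lim_jD\chi^j$ exists and does not depend on the approximants. It also gives
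$$|D\chi|\le C\|D\|_\mu.\tag{10}$$

**Lemma A.5 (Linearization).** Fix $\mu,\nu\in\mathcal P_K$ and $\eta\in(0,1)$. Let $\mu',\nu'\in\mathcal P_K$, and let $D_0,D_1$ vanish on constants and satisfy
$$\|D_0\|_\mu+\|D_1\|_\nu\le d,\qquad\|\mu'-\mu-D_0\|_*+\|\nu'-\nu-D_1\|_*\le\tau.$$
If $(\chi,g)$ is a regular additive part of $r$ for $(\mu,\nu)$, then
$$|\Gamma(\mu',\nu')r-\Gamma(\mu,\nu)r-D_0\chi-D_1g|\le o(d)+C_\eta(\tau+\tau^{1-\eta}).$$
The term $o(d)$, as $d\to0$, is uniform in $r\in\mathcal R_b$ and in $\mu',\nu',D_0,D_1,\tau$.

*Proof.* We may assume $\tau>0$. Let $J$ be the least positive integer with $2^{-J}\le\tau$. Then $M_J\tau\le C_\eta(\tau+\tau^{1-\eta})$. We treat the source term in Lemma A.4, as the target term is identical.

By (9),
$$|(\mu'-\mu)\chi_s-D_0\chi_s^J|\le\tau(M_J+\varpi(s)).$$
It therefore suffices to control the integral of
$$F(s)=d^{-1}\Big(|(\mu'-\mu)\chi_s-D_0\chi|-\tau(M_J+\varpi(s))\Big)_+.$$
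Telescope both sequences of approximants, using $\mu\le\mu_s/(1-s)$. For $I\le J$, this gives
$$F(s)\le4(1-s)^{-1/4}T_I+d^{-1}|D_0(\chi_s^I-\chi^I)|.\tag{11}$$
With $I=1$, we obtain $F(s)\le C(1-s)^{-1/4}$. This proves the lemma when $\tau\ge d$.

Now take any sequence of instances with $\tau<d\to0$. Then $J\to\infty$. Also $(\mu',\nu')\to(\mu,\nu)$ weakly, since $\mathcal H$ contains $C_c^\infty$. Fix $s$. Every subsequence has a further subsequence along which the scores converge locally uniformly and Lemma A.3 applies to both $\chi_s$ and $\chi$. By uniqueness, the two limits differ by a constant $c$. Since $D_0$ vanishes on constants, (11) gives
$$\limsup F(s)\le4(1-s)^{-1/4}T_I+\big(2^{1-I}(2M_I+|c|)\big)^{1/2}.$$
Letting $I\to\infty$ shows that $F(s)\to0$. Dominated convergence completes the proof. ∎

#### A.1.2 Lemmas for Section 4

We return to the causal model. Put $W=\mathbf 1\{A=a\}/\pi(X)$, and define $\hat W$ using $\hat\pi$. Let
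$$S=Q_X+W(\delta_Y-Q_X),\qquad D_0=\mathbb P_n\Big[\frac{\mathbf 1\{A=a\}}{p_a}(\delta_Y-\mu)\Big],\qquad D_1=\mathbb P_nS-\nu.$$
Expectations are conditional on the nuisance sample. We use the usual identities
$$\hat S-S=(\hat W-W)(\delta_Y-Q_X)+(1-\hat W)(\hat Q_X-Q_X),\qquad \mathbb E[\hat S-S]=\mathbb E\Big[\Big(1-\frac{\pi}{\hat\pi}\Big)(\hat Q_X-Q_X)\Big].\tag{12}$$

**Lemma A.6 (Expansion of the Fitted Marginals).** If $\mu$ has a moment of order $p+1$, then $\|D_0\|_\mu+\|D_1\|_\nu=O_{\mathbb P}(n^{-1/2})$ and
$$\|\hat\mu-\mu-D_0\|_*+\|\tilde\nu-\nu-D_1\|_*=O_{\mathbb P}(n^{-5/8}+e_n).$$

*Proof.* **Step 1: the leading terms.** Define an operator $\Sigma$ on $\mathcal H$ by $\langle u,\Sigma v\rangle=\mu[uv]$. Let $(\phi_l)$ be an orthonormal eigenbasis, with eigenvalues $\sigma_l^2$. We claim that $\sum_l\sigma_l<\infty$.

For each unit lattice cube $B$, multiply $u\in\mathcal H$ by a cutoff equal to one on $B$, and expand in a Fourier series on a larger cube. The coefficient at $k\in\mathbb Z^p$ is at most $C(1+|k|)^{-p-1}\|u\|_{\mathcal H}$. The embedding $\mathcal H\to L_2(\mu)$ is thus a sum of rank-one operators whose norms total at most $C\sum_B\mu(B)^{1/2}$. This is finite by Cauchy–Schwarz and the moment condition, which proves the claim.

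For any bounded functional $D$ vanishing on $\ker\Sigma$, two applications of Cauchy–Schwarz give
$$\|D\|_\mu^2\le\sum_{\sigma_l>0}\sigma_l^{-1}(D\phi_l)^2.$$
For $D\in\{D_0,D_1\}$, positivity gives $\mathbb E(D\phi_l)^2\le C\sigma_l^2/n$. Hence $D$ vanishes on $\ker\Sigma$ almost surely, and $\mathbb E\|D\|_\mu^2\le C/n$. The norms $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$ are equivalent, so the first assertion follows.

With $\hat p_a=n_a/n$, we have $\hat\mu-\mu=(p_a/\hat p_a)D_0$. Thus $\|\hat\mu-\mu-D_0\|_*=O_{\mathbb P}(n^{-1})$.

**Step 2: the nuisance error.** By (12), $\hat S-S$ has mean of norm at most $C\Delta_\pi\Delta_Q$, and second moment at most $C(\Delta_\pi^2+\Delta_Q^2)$. Chebyshev's inequality in Hilbert space gives $\|\hat\nu-\mathbb P_nS\|_*=O_{\mathbb P}(e_n)$.

**Step 3: a feasible competitor.** Write $\mathbb P_nS=\mathbb P_n[W\delta_Y]+N$, where $N=\mathbb P_n[(1-W)Q_X]$. This term has mean zero and satisfies $\mathbb E(N\phi_l)^2\le C\sigma_l^2/n$. Identify functionals with elements of $\mathcal H$, and set $f=(\Sigma+n^{-1/2})^{-1}N$. Then
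$$\mathbb E\|f\|_{\mathcal H}^2\le\frac Cn\sum_l\frac{\sigma_l^2}{(\sigma_l^2+n^{-1/2})^2}\le Cn^{-1/4}\sum_l\sigma_l.$$
Let $\hat\Sigma$ be the analogue of $\Sigma$ for $\hat\mu$. The kernel is bounded, so $\|\hat\Sigma-\Sigma\|=O_{\mathbb P}(n^{-1/2})$. The signed measure $f\hat\mu$ corresponds to $\hat\Sigma f$. Therefore
$$\|f\hat\mu-N\|_*\le\big(\|\hat\Sigma-\Sigma\|+n^{-1/2}\big)\|f\|_{\mathcal H}=O_{\mathbb P}(n^{-5/8}).$$

The measure $\mathbb P_n[W\delta_Y]+f\hat\mu$ has weights $w_i=\hat p_a/\pi(X_i)+f(Y_i)$, and $\|f\|_\infty=o_{\mathbb P}(1)$. Because $\mathcal H$ contains the constants, its mass is $1+O_{\mathbb P}(n^{-5/8})$. Its normalization $\nu^\circ$ is therefore feasible for the quadratic program with probability tending to one, and $\|\nu^\circ-\mathbb P_nS\|_*=O_{\mathbb P}(n^{-5/8})$. On that event, optimality of $\tilde\nu$ gives
$$\|\tilde\nu-\mathbb P_nS\|_*\le2\|\hat\nu-\mathbb P_nS\|_*+\|\nu^\circ-\mathbb P_nS\|_*.\qquad∎$$

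The first half of the next lemma is a known type of stability estimate (Carlier et al., 2024). We include a short proof.

**Lemma A.7 (Bounded Features).** In the setting of Section 4.2, let $\xi'$ be the density for marginals $\mu',\nu'$. Put $\delta=\|\mu'-\mu\|_*+\|\nu'-\nu\|_*$, computed on the feature laws. Then $\|\xi'-\xi\|_{C^1(B\times B)}\le C\delta$, where $B$ is a closed ball containing the features.

Every $r\in L_2(\mu\otimes\nu)$ has an additive part. With $\bar g(z)=\nu[g\,\xi(z,\cdot)]$ and $\bar\chi(y)=\mu[\chi\,\xi(\cdot,y)]$,
$$(\mu\otimes\nu)[r(\xi'-\xi)]=-(\mu'-\mu)\bar g-(\nu'-\nu)\bar\chi+o(\delta).$$

*Proof.* By (4), $\xi$ is smooth, and $\xi,\xi'$ are uniformly bounded above and away from zero on $B\times B$. Birkhoff's theorem (1957) states that an integral operator whose kernel is bounded above and away from zero contracts the oscillation of log-ratios. The contraction factor is less than one and depends only on those bounds. Thus the maps in (4) contract oscillation by a common factor $\vartheta<1$.

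Applying the map for $\nu'$ to $\beta$ gives $\alpha(z)-\log\nu'\xi(z,\cdot)=\alpha(z)+O(\delta)$. Hence
$$\operatorname{osc}(\alpha'-\alpha)\le\vartheta\operatorname{osc}(\beta'-\beta)+C\delta,$$
and symmetrically. So the additive function $f=\log(\xi'/\xi)$ has oscillation $O(\delta)$. Since $\nu'\xi'(z,\cdot)=1$ and $\nu'\xi(z,\cdot)=1+O(\delta)$, it follows that $\|f\|_\infty=O(\delta)$. The formula $\nabla\alpha'(z)=-\lambda\int y\,\xi'(z,y)\,d\nu'(y)$ and its counterpart for $\beta'$ now give the $C^1$ bound.

The norms of $L_2(\gamma)$ and $L_2(\mu\otimes\nu)$ are equivalent. Additive functions therefore form a closed subspace, and $(\chi,g)$ exists. Since $r-\chi\oplus g$ is orthogonal to $f$,
$$\gamma[r(e^f-1)]=\gamma[(\chi\oplus g)(e^f-1)]+O(\delta^2).$$
Using $\nu'\xi'(z,\cdot)=1$, the term containing $\chi$ equals
$$-\int\chi(z)\,(\nu'-\nu)\xi'(z,\cdot)\,d\mu(z).$$
Replacing $\xi'$ by $\xi$ costs $o(\delta)$, by the $C^1$ bound and weak convergence of the feature laws on $B$. The term containing $g$ is symmetric. ∎

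### A.2 Main Results

#### A.2.1 Proofs for Section 3

**Proof of Theorem 3.2(a).** Lemma A.3 gives the additive part. Along a submodel with bounded $\kappa$, the marginals $\mu_t,\nu_t$ have densities $1+O(t)$, uniformly, with respect to $\mu,\nu$. Apply Lemma A.5 with $D_0=\mu_t-\mu$, $D_1=\nu_t-\nu$, $d=O(|t|)$ and $\tau=0$. This gives
$$m(r,\mathbb P_t)-m(r,\mathbb P)=(\mu_t-\mu)\chi+(\nu_t-\nu)g+o(t).\tag{13}$$
At $t=0$, the derivative of $\mu_t\chi$ is $\mathbb E[(\chi(Y)-\mu\chi)\kappa\mid A=a]$. The derivative of $\nu_tg$ is
$$\mathbb E\big[\{W(g(Y)-Q_Xg)+Q_Xg-\nu g\}\kappa\big].$$
Their sum is $\mathbb P[\varphi_r\kappa]$. ∎

**Proof of Theorem 3.2(b).** We work on $\mathbb Z^2\subset\mathbb R^p$. There is an $\eta>0$ such that
$$\Psi(\Psi(\rho)^\eta)<e^{\rho^2}\tag{14}$$
for arbitrarily large $\rho$. Fix $s\ge1$ with $s^2\ge24\varepsilon$, and an integer $b>4s/\eta$. When $h(R)=(\log R)^c$, every $\eta$ is available, so we may take $b=1$.

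**The score.** Let $\sigma$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Take $v_\theta(y,t)=\theta y_1^{b-1}\sigma(y_2)\,(1,0,\dots,0)$. Up to a nonzero constant, the score at $\theta=0$ is the line integral
$$r(z,y)=\int_{[z,y]}\sigma(x_2)\,d(x_1^b).$$
This is an antisymmetric smooth score.

**The target.** For a large $\rho$ satisfying (14), set
$$R=\lceil s\rho\rceil,\quad L=\lfloor\Psi(\rho)^\eta/2\rfloor,\quad w=\Psi(R)^{-2},\quad q=e^{-2\rho^2},\quad t=e^{-5\rho^2}.$$
By (5) and superpolynomial growth of $\Psi$, we have $R\le L\le e^{C\rho}$ and $w\ge\Psi(\rho)^{-4s}\ge q$. Moreover, $wL^b\to\infty$ as $\rho\to\infty$.

Let $G$ be the lattice path
$$(0,-R)\to(L,-R)\to(L,R)\to(0,R).$$
Give each endpoint mass $w$, and every other site mass $q$. All sites have norm between $R$ and $2L$. By (14), the $\Psi$-moment of $G$ is at most $2/\Psi(R)+4Le^{-\rho^2}$, which tends to zero.

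Choose such paths $G_k$ successively, with parameters $\rho_k,\dots,t_k$. Let $G_<$ denote the origin together with the earlier paths. Take $\rho_k$ large enough that:

* the $\Psi$-moment of $G_k$ is at most $2^{-k-1}t_{k-1}^4$, where $t_0=1$;
* $G_<$ has at most $L_k$ points and lies within radius $R_k/2$;
* the two requirements marked $(\dagger)$ below hold. Apart from $\rho_k$, they involve only earlier paths.

Place the remaining mass, which is at least $1/2$, at the origin. The resulting law $\nu$ has $\nu\Psi\le2$. The union $G_>$ of the paths after $G_k$ has mass at most $t_k^4$.

**The causal model.** Let $\iota(y)$ equal $+1$ at upper endpoints, $-1$ at lower endpoints, and $0$ elsewhere. Under $\mathbb P$, draw $Y\sim\nu$ and an independent fair sign $B$. Set $X=(Y,B)$ and $\pi(X)=1/2+B/4$. Define
$$d\mathbb P_t=(1+2tB\,\iota(Y))\,d\mathbb P.$$
Along this submodel, $\pi$, $Q$ and $\nu$ are constant, and $\mu_t=(1+t\iota)\nu$. At $t=0$ the coupling is symmetric, so $m(r,\mathbb P)=0$.

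**Net flows.** Fix a large $k$, drop it from the notation, and put $\gamma=\Gamma(\mu_t,\nu)$ with $t=t_k$. By (F1), there is a function $V$ on the support such that
$$\gamma_{zy}=\sqrt{\gamma_{zz}\gamma_{yy}}\;e^{-|z-y|^2/\varepsilon}e^{V_z-V_y}.$$
The net flow is therefore
$$J_{zy}:=\gamma_{zy}-\gamma_{yz}=2\sqrt{\gamma_{zz}\gamma_{yy}}\;e^{-|z-y|^2/\varepsilon}\sinh(V_z-V_y).\tag{15}$$
Every flow leaving $\{V\ge V_z\}$ is nonnegative, and their sum is $(\mu_t-\nu)\{V\ge V_z\}\le t$. Thus $\sum_y(J_{zy})_+\le t$ for every $z$, and in particular $|J_{zy}|\le t$. Summability of the Gaussian kernel on the lattice gives
$$\mu_t(z)\le t+\sum_y\sqrt{\gamma_{zy}\gamma_{yz}}\le t+C\sqrt{\gamma_{zz}}.$$
On $G_<\cup G$, we have $\nu(z)\ge q\ge4t$ and $\mu_t(z)\ge\nu(z)/2$. Hence $\sqrt{\gamma_{zz}}\ge c\nu(z)$ there, and (15) gives
$$|V_z-V_y|\le\frac{Ct\,e^{|z-y|^2/\varepsilon}}{\nu(z)\nu(y)}.$$
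For $\rho_k$ sufficiently large $(\dagger)$, the oscillation of $V$ on $G_<$ is at most one. Summing along the path shows that its oscillation on $G$ is at most $CLt/q^2\le1$.

**Evaluation of the gradient.** Let $F(y)=(y_1^b-L^b)\mathbf 1\{y\in G,\ y_2>0\}$, and put $r^\circ(z,y)=r(z,y)-F(y)+F(z)$. Since $r^\circ$ is antisymmetric,
$$\gamma r=(\nu-\mu_t)F+\gamma r^\circ=twL^b+\frac12\sum_{z,y}J_{zy}\,r^\circ(z,y).$$
We divide the last sum into four parts.

1. *Both points in $G_<$.* Since $|J|\le t$, the contribution is at most $C_<t$, where $C_<$ depends only on earlier paths. We require $wL^b\ge C_<+k$ $(\dagger)$.

2. *At least one point in $G_>$.* These pairs have $\gamma$-mass at most $2t^4$. By Cauchy–Schwarz, they contribute $O(L^bt^2)=o(t)$.

3. *Both points in $G$.* If $|z-y|<R$, then either both second coordinates are positive, or both are nonpositive, or both points lie on the vertical side. In each case $r^\circ(z,y)=0$. For the other pairs, (15) gives $|J|\le Ce^{-6\rho^2}$. The total is $O(L^{b+2}e^{-6\rho^2})=o(t)$.

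4. *One point in $G_<$ and one in $G$.* Suppose first that $J$ has one sign on $G_<\times G$. Since $(\mu_t-\nu)(G_<)=0$, this flow is balanced by the flow between $G_<$ and $G_>$, so its total size is at most $2t^4$. Otherwise, the intervals spanned by $V$ on $G_<$ and on $G$ overlap, so $|V_z-V_y|\le2$. As $|z-y|\ge R/2$, (15) again gives $|J|\le Ce^{-6\rho^2}$. In both cases the contribution is $o(t)$.

Therefore $m(r,\mathbb P_{t_k})/t_k\to\infty$.

Finally, let $n_k=\lfloor t_k^{-2}\rfloor$. The likelihood ratio of $\mathbb P_{t_k}^{\otimes n_k}$ to $\mathbb P^{\otimes n_k}$ has second moment at most $(1+4t_k^2)^{n_k}\le e^4$. An estimator that is of order $n_k^{-1/2}$ in probability under $\mathbb P$ is thus of the same order under $\mathbb P_{t_k}$. Since $\sqrt{n_k}\,m(r,\mathbb P_{t_k})\to\infty$, it cannot be root-$n$ consistent under both. ∎

#### A.2.2 Proofs for Section 4

**Proof of Theorem 4.1.** Put $K=2(\mu\Psi+1)/\pi_0$. By the law of large numbers and the cap on the weights, $\mu,\nu,\hat\mu,\tilde\nu\in\mathcal P_K$ with probability tending to one. By Lemma A.6, Lemma A.5 applies with
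$$d=O_{\mathbb P}(n^{-1/2}),\qquad\tau=O_{\mathbb P}(n^{-5/8}+e_n).$$

Take the version of $\varphi_r$ obtained as the limit of (3) with $(\chi^j,g^j)$ in place of $(\chi,g)$. Step 1 of Lemma A.6, applied to a single observation, shows that this limit exists for all $r$ outside one null set. Then $D_0\chi+D_1g=\mathbb P_n\varphi_r$ simultaneously for all $r$.

The expansion follows because $e_n$ is bounded and $n^{-5(1-\eta)/8}=o(n^{-1/2})$. The bound on $\sup_r|\mathbb P_n\varphi_r|$ follows from (10). ∎

**Proof of Corollary 4.2.** By Theorem 4.1, the estimated loss and its first three derivatives converge uniformly on $\Theta$. Hence $\hat\theta$ is consistent, and Taylor's theorem gives
$$0=\hat m(\nabla\ell_{\theta_0})+(V+o_{\mathbb P}(1))(\hat\theta-\theta_0).$$
Apply Theorem 4.1 to the first term, using $m(\nabla\ell_{\theta_0})=0$. ∎

**Proof of Theorem 4.3.** *The influence function.* By (1),
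$$\nu[(r\xi)(z,\cdot)]=\chi(z)+\bar g(z),\qquad\mu[(r\xi)(\cdot,y)]=g(y)+\bar\chi(y).\tag{16}$$
Along a submodel, expand $m(r,\mathbb P_t)=(\mu_t\otimes\nu_t)[r\xi_t]$ to first order. Cross terms are $O(t^2)$, because $\xi_t$ and the marginal densities change by $O(t)$ uniformly. By (16) and Lemma A.7, the terms containing $\bar g$ and $\bar\chi$ cancel. This gives (13), and hence (3).

*A fixed kernel.* This step follows the approach of Dance et al. Let $k\in L_2(\mu\otimes\nu)$ with $\Delta[k]=O_{\mathbb P}(1)$. Since $\hat\Pi$ has mass one, we may center $k$ under $\mu\otimes\nu$. Then $\hat\Pi k$ is $p_a/\hat p_a$ times a U-statistic with kernel
$$p_a^{-1}\mathbf 1\{A_i=a\}\,\hat S_j[k(Y_i,\cdot)].$$
By (12), this kernel has mean $O(\Delta_\pi\Delta[k])$ and $L_2$ norm $O_{\mathbb P}(1)$. Hoeffding's decomposition gives
$$(\hat\Pi-\mu\otimes\nu)k=O_{\mathbb P}(n^{-1/2}+\Delta_\pi\Delta[k]).\tag{17}$$

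If $\Delta_\pi+\Delta[k]=o_{\mathbb P}(1)$, then (12) and dominated convergence show that the kernel converges in $L_2$, in probability, to its version with $S_j$. Its first-order projections converge too, and the degenerate part is $O_{\mathbb P}(n^{-1})$. Writing $\nu k$ and $\mu k$ for the partial integrals, we obtain
$$(\hat\Pi-\mu\otimes\nu)k=D_0[\nu k]+D_1[\mu k]+O_{\mathbb P}(\Delta_\pi\Delta[k])+o_{\mathbb P}(n^{-1/2}).\tag{18}$$

*The estimated density.* Decompose
$$\hat m_\psi(r)-m(r)=(\hat\Pi-\mu\otimes\nu)[r\xi]+(\mu\otimes\nu)[r(\hat\xi-\xi)]+(\hat\Pi-\mu\otimes\nu)[r(\hat\xi-\xi)].\tag{19}$$
Lemmas A.6 and A.7 give $\|\hat\xi-\xi\|_{C^1}=O_{\mathbb P}(\delta_n)$, where $\delta_n=n^{-1/2}+\Delta_\pi\Delta_Q$. The moment condition on $\hat Q$ gives $\int|r|\,d|\hat\Pi|=O_{\mathbb P}(1)$, and $\Delta[rf]=O_{\mathbb P}(1)$ for every fixed bounded $f$. The last two terms of (19) are therefore $O_{\mathbb P}(\delta_n)$. Together with (17), this proves the first rate.

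Now suppose $\Delta_\pi+\Delta=o_{\mathbb P}(1)$. By (17), $(\hat\Pi-\mu\otimes\nu)[rf]=o_{\mathbb P}(1)$ for each fixed bounded $f$. A finite cover in supremum norm makes this uniform over the unit ball of $C^1(B\times B)$. The third term of (19) is thus $o_{\mathbb P}(\delta_n)$.

Up to errors $O_{\mathbb P}(\Delta_\pi\Delta)+o_{\mathbb P}(n^{-1/2})$, the first term is $D_0[\chi+\bar g]+D_1[g+\bar\chi]$, by (16) and (18). The functions $\bar g,\bar\chi$ are smooth in the features, so they agree on $B$ with members of $\mathcal H$. By Lemmas A.6 and A.7, the second term is $-D_0\bar g-D_1\bar\chi$, up to errors of the same order. Their sum is $D_0\chi+D_1g=\mathbb P_n\varphi_r$. ∎
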